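\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\W}{\mathbf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rank}{\mathrm{Rank}}

\title{Metastability in Large Depth Networks:\\
Local Minima Keep the Rank that Global Minima Lose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight decay biases deep ReLU networks towards functions of low nonlinear rank.
At large depth the global minima have approximately rank one, whatever the rank
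$k$ of the target, and yet gradient descent is not observed to fit the data with
too low a rank. We show that the true rank is metastable. Let $L$ be the depth
and $n=\min\{N,1/\lambda\}$, for $N$ datapoints and ridge $\lambda$. At any
width, a low sublevel set of the loss splits into two separated parts. In the
first, every network has approximately rank $k$ and generalizes at a
dimension-free rate. The second contains the global minima once $L\gg\log n$.
We prove that the barrier against losing the rank is $\Theta(\log^2 n/L)$, in
units of squared parameter norm. Local minima recover the rank up to depths of
order $\log^2 n$ for every piecewise linear target whose Jacobian and Bottleneck
ranks agree. For coupling flows they do so up to a power of $n$, exponentially
deeper than global minima. For smooth targets of full rank, a two-phase gradient
flow from a data-independent initialization enters the rank-recovering part and
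never leaves it.
\end{abstract}

\section{Introduction}

The implicit bias of $L_2$-regularized networks is usually described through
their global minima. For large depth $L$, \citet{jacot23a} showed that a function
of nonlinear rank $k$ costs a squared parameter norm of about $kL$. One hopes that
such networks find the rank of the function that generated the data.

The same work identifies an obstacle. Every finite dataset can be fitted with rank
$1$, so the global minima of a sufficiently deep network have approximately rank
$1$. As we recall below, a depth of order $\log N$ already suffices for $N$
datapoints. A theory of global minima can therefore explain rank recovery only
with a sample size exponential in the depth.

Experiments behave differently. Gradient descent was never seen to reach a fitting
solution of too low a rank, even at large depth \citep[Remark 5]{jacot23a}. The
observation is repeated in \citet[Section 4.1]{jacot23b}, where a partial
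explanation is given for rank $1$ and the other ranks are left open. Both papers
suggest that training ends in a local minimum. But do rank-recovering local minima
exist once the global ones fail, in a network of arbitrary width? Do they
generalize? And what keeps them from sliding to rank $1$, which would save $(k-1)L$
in squared norm? This paper answers these three questions.

\subsection{Contributions}

Let $n=\min\{N,1/\lambda\}$, and measure the loss in units of squared parameter
norm. The global minima lose the rank when $L\geq K\log n$
(Proposition~\ref{prop:global}). Our results describe the landscape beyond this
depth.

We first prove a gap (Theorem~\ref{thm:gap}). Consider the networks whose loss
exceeds an explicit level $kL+O(1)$ by at most
\[
\Delta\asymp\frac{\log^2 n}{L}.
\]
If such a network has a sufficiently nondegenerate rank $k$ Jacobian on even one
linear region, then it has a bottleneck of dimension $k$ and test error
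$O(\lambda+N^{-1/5})$. These networks form a basin, at a positive distance from the
rest of the sublevel set. A descent method with small steps that enters the basin
cannot reach any lower rank.

We then show that the basin contains a local minimum for $L\leq c\log^2n$, for every
piecewise linear target whose two ranks agree, and for $L\leq n^c$ when the target is
a coupling flow (Theorem~\ref{thm:local}). The sample size needed for rank recovery
thus drops from $e^{\Omega(L)}$ at global minima to $e^{O(\sqrt L)}$, respectively
$L^{O(1)}$, at local minima.

Next we show that $\Delta$ is the true order of the barrier, by constructing a path
to rank $1$ that climbs only $O(\Delta)$ (Theorem~\ref{thm:barrier}). For the standard
network that represents the target, $\log^2N$ is exactly the order of the depth up to
which all descent paths keep the rank, when $\lambda\leq1/N$.

Finally, we give a training procedure that provably enters the basin for smooth
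targets of full rank (Theorem~\ref{thm:training}), and we show that superfluous
dimensions can be removed across barriers of bounded height
(Proposition~\ref{prop:over}). We do not prove that gradient descent from the usual
Gaussian initialization enters the basin.

\subsection{Related Works}

The low-rank bias of deep nonlinear networks is studied in
\citet{jacot23a,jacot23b}, \citet{timor23} and \citet{ongie26}. The closest work is
\citet{jacot23b}. It shows that a network of squared norm $kL+O(1)$ with a rank $k$
Jacobian has a bottleneck structure, and our Proposition~\ref{prop:defect} is a form
of this result. There the rank of the learned function is a hypothesis, whereas we
show that descent cannot destroy it. That paper also argues that rank $1$
interpolants are narrow minima. Our argument does not use curvature, and it treats
all ranks below $k$ at once.

In linear networks, local minima are sorted by rank and SGD jumps from higher to lower
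ranks \citep{wang24}. Too low a rank cannot fit the data there, so our main
difficulty is absent. \citet{ersoy26} relate grokking to noise-driven escape from
metastable rank phases.

Without regularization, wide deep networks have connected sublevel sets
\citep{nguyen19}, and in regularized shallow networks the barriers decay with the
width \citep{freeman17,baturin26}. Our barrier is independent of the width.

Generalization bounds based on the product of Frobenius norms \citep{golowich18} are of
order $k^{L/2}/\sqrt N$ for the networks we study, hence vacuous for $L\gg\log N$.
Bounds based on operator norms or Lipschitz constants \citep{bartlett17,jacot25}
involve $(2,1)$-norms or inner dimensions. We avoid these by combining Maurey's
sampling argument with the compression approach of \citet{arora18b}.

\section{Preliminaries}

In this section, we fix the setting and introduce the quantities that measure the
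rank.

\subsection{Networks and Data}

A network of depth $L$ has parameters $\W=(W_1,b_1,\dots,W_L,b_L)$ and computes
\[
\alpha_0(x)=x,\qquad
\tilde\alpha_\ell(x)=W_\ell\alpha_{\ell-1}(x)+b_\ell,\qquad
\alpha_\ell(x)=\sigma(\tilde\alpha_\ell(x)),\qquad f_\W=\tilde\alpha_L,
\]
with the ReLU $\sigma$. The norm $\|\W\|$ is the Euclidean norm of all weights and
biases. The functions computed by networks are the continuous finite piecewise linear
functions, or FPLFs \citep{arora18a}. A narrow network is viewed as a wide one by
adding neurons with zero parameters.

The domain $\Omega\subset\R_+^{d_{in}}$ is compact and convex, has nonempty interior,
and lies in the unit ball. The inputs $x_1,\dots,x_N$ are i.i.d. from a density $p$ on
$\Omega$ that is bounded above and below by positive constants. The labels are
$y_i=f^*(x_i)$ for a Lipschitz function $f^*:\R^{d_{in}}\to\R^{d_{out}}$. The train
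error, test error and loss are
\[
\hat\Err(f)=\frac1N\sum_{i=1}^N\|f(x_i)-y_i\|^2,\qquad
\Err(f)=\|f-f^*\|^2_{L_2(p)},\qquad
\mathcal L_\lambda(\W)=\hat\Err(f_\W)+\frac\lambda L\|\W\|^2 .
\]
We write $\|\cdot\|_\infty$ for the supremum norm over $\Omega$.

Following \citet{jacot23a}, the Jacobian rank $\Rank_J(f)$ is the (essential) maximum
over $\Omega$ of the rank of $Jf(x)$. The Bottleneck rank $\Rank_{BN}(f)$ is the least
inner dimension of a factorization $f=h\circ g$ on $\Omega$ into FPLFs. Throughout,
\[
k=\Rank_J(f^*)\geq2,\qquad n=\min\{N,1/\lambda\},\qquad\gamma=\frac1{50k}.
\]
The constants $c,C,K>0$ may change from line to line. They depend on $f^*$, $\Omega$,
$p$ and the chosen factorization of $f^*$, and never on $N$, $\lambda$, $L$ or the
widths. All statements are for $n$ larger than such a constant.

\subsection{Volume and Defect}

Let $s_1(A)\geq s_2(A)\geq\dots$ be the singular values of $A$, padded with zeros.

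\begin{defn}
The $j$-volume of $f$ is
$V_j(f)=\operatorname{ess\,sup}_{x\in\Omega}\prod_{i\leq j}s_i(Jf(x))$, and
$V^*=V_k(f^*)>0$. The defect and the stretch of a network are
\[
D(\W)=\sum_{\ell=1}^L\Big[\sum_{i\leq k}(s_i(W_\ell)-1)^2+\sum_{i>k}s_i(W_\ell)^2
+\|b_\ell\|^2\Big],\qquad
S(\W)=\sum_{\ell=1}^L\log\max\{1,s_1(W_\ell)\}.
\]
\end{defn}

A function has approximately rank $j$ when $V_j$ is bounded below and $V_{j+1}$ is
exponentially small in $L$. A defect much smaller than $L$ means that most weight
matrices are close to partial isometries of rank $k$, so that the network has a
bottleneck of dimension $k$.

\begin{prop}\label{prop:defect}
The function $f_\W$ is $e^{S(\W)}$-Lipschitz, and $S(\W)\leq\sqrt{LD(\W)}$. For all $j$,
\[
\|\W\|^2\geq jL+2\log V_j(f_\W),\qquad
\|\W\|^2\geq kL+2\log V_k(f_\W)+D(\W).
\]
\end{prop}
\begin{proof}
The ReLU is $1$-Lipschitz. The bound on $S$ follows from $\log s\leq s-1$ and the
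Cauchy--Schwarz inequality. Almost everywhere, $Jf_\W$ is a product of the $W_\ell$
and of diagonal matrices with entries in $\{0,1\}$. The product of the top $j$
singular values is submultiplicative, so
$V_j(f_\W)\leq\prod_\ell\prod_{i\leq j}s_i(W_\ell)$. Now apply
$s^2\geq1+2\log s+(s-1)^2$ to these singular values.
\end{proof}

Representing $f^*$ exactly thus costs at least $kL+2\log V^*$. We measure the loss
from this level, through the \emph{excess}
\[
E(\W)=\frac L\lambda\mathcal L_\lambda(\W)-kL-2\log V^*
=\frac L\lambda\hat\Err(f_\W)+\|\W\|^2-kL-2\log V^* .
\]

\section{The Basin of the True Rank}

In this section, we show that the networks of rank $k$ with a small excess are cut off
from the global minima. The three propositions are proven in the Appendix.

\subsection{Global Minima Lose the Rank}

We start from a quantitative form of Proposition 2 of \citet{jacot23a}.

\begin{prop}\label{prop:global}
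Let $K\log n\leq L\leq n$ and let the hidden widths be at least $n^C$. With
probability at least $1-1/N$, every global minimum $\hat\W$ satisfies
\[
\|\hat\W\|^2\leq\frac L\lambda\mathcal L_\lambda(\hat\W)\leq L+C\log n,\qquad
V_j(f_{\hat\W})\leq e^{-L/4}\ \text{ for all }j\geq2,\qquad
\|f_{\hat\W}-f^*\|_\infty\geq c .
\]
\end{prop}

\subsection{A Gap in the Sublevel Set}

A network of squared norm $kL$ can afford to fit arbitrary labels at these depths, so
the norm alone does not control the test error. Together with the stretch, it does.

\begin{prop}\label{prop:gen}
Let $L\leq N^\gamma$. With probability at least $1-1/N$, every network of depth $L$
and any widths with $\|\W\|^2\leq(k+1)L$, $S(\W)\leq\gamma\log N$ and
$\hat\Err(f_\W)\leq1$ satisfies
\[
\Err(f_\W)\leq4\hat\Err(f_\W)+N^{-1/5}.
\]
\end{prop}

A small test error does not force a high rank, because the image of a rank $1$ function
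can be a nearly space-filling curve. For topological reasons, this needs a large
Lipschitz constant.

\begin{prop}\label{prop:vol}
There is a nondecreasing $\omega:[0,\infty)\to[0,\infty]$, with $\omega(\delta)\to0$ as
$\delta\to0$, such that every $\Lambda$-Lipschitz FPLF $f$, with $\Lambda\geq1$,
satisfies
\[
2\log V_k(f)\geq2\log V^*-\omega(\delta),\qquad
\delta=\min\Big\{\|f-f^*\|_\infty,\ \big(\Lambda^k\Err(f)\big)^{\frac1{k+2}}\Big\}.
\]
If $f^*$ is an FPLF, then $\omega(\delta)\leq C\delta$ for small $\delta$.
\end{prop}

These statements form a cycle. A moderate volume bounds the defect, hence the stretch,
hence the test error, and this returns a better bound on the volume. Define
\[
\Delta=\frac{\gamma^2\log^2n}{16L},\qquad
\U=\{\W:E(\W)\leq\Delta\},\qquad
\G=\{\W\in\U:V_k(f_\W)\geq e^{-\Delta}V^*\}.
\]
The set $\U$ is a sublevel set of the loss. We call $\G$ the \emph{basin}.

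\begin{thm}\label{thm:gap}
Let $\log n\leq L\leq\log^2n$, or let $f^*$ be an FPLF and
$\log n\leq L\leq n^{\gamma/2}$. Put $\eta=\omega(Cn^{-\gamma})$, which is $o(\Delta)$
in both cases. With probability at least $1-1/N$, the following holds for all widths.
\begin{enumerate}
\item Every $\W\in\G$ has approximately rank $k$, has a bottleneck, and generalizes:
\begin{gather*}
V_k(f_\W)\geq e^{-\eta/2}V^*,\qquad V_{k+1}(f_\W)\leq e^{-L/4},\qquad
D(\W)\leq E(\W)+\eta,\\
\Err(f_\W)\leq4(k+1)\lambda+N^{-1/5}.
\end{gather*}
\item $\G=\{\W\in\U:S(\W)\leq\gamma\log n\}$. In particular $\G$ is compact.
\item The distance between $\G$ and $\U\setminus\G$ is at least $2\sqrt\Delta$.
\end{enumerate}
\end{thm}
\begin{proof}
We work on the event of Proposition~\ref{prop:gen}. Since $L\geq\log n$, we have
$2\log V^*+\Delta\leq L/2$. Every $\W\in\U$ therefore satisfies
$\|\W\|^2\leq(k+\frac12)L$ and $\hat\Err(f_\W)\leq(k+1)\lambda\leq1$.
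Proposition~\ref{prop:defect} gives $V_{k+1}(f_\W)\leq e^{-L/4}$ and
\begin{equation}\label{eq:defect}
D(\W)\leq E(\W)+2\log V^*-2\log V_k(f_\W).
\end{equation}
Note that $\gamma\log n=4\sqrt{L\Delta}$.

If $\W\in\G$, then (\ref{eq:defect}) gives $D(\W)\leq3\Delta$, and so
$S(\W)\leq2\sqrt{L\Delta}$.

Conversely, let $\W\in\U$ with $S(\W)\leq4\sqrt{L\Delta}$. Proposition~\ref{prop:gen}
gives the stated bound on the test error, which is at most $Cn^{-1/5}$. We apply
Proposition~\ref{prop:vol} with $\Lambda=n^\gamma$ and
\[
\delta\leq C\big(n^{\frac1{50}-\frac15}\big)^{\frac1{k+2}}\leq Cn^{-\gamma},
\]
to get $V_k(f_\W)\geq e^{-\eta/2}V^*$. Hence $\W\in\G$, and (\ref{eq:defect}) gives
$D(\W)\leq E(\W)+\eta$. This proves (1) and (2).

We have shown that $S\leq2\sqrt{L\Delta}$ on $\G$ and $S>4\sqrt{L\Delta}$ on
$\U\setminus\G$. Now (3) follows from
$|S(\W)-S(\W')|\leq\sum_\ell\|W_\ell-W'_\ell\|_{op}\leq\sqrt L\,\|\W-\W'\|$.
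\end{proof}

A \emph{descent path} is a continuous path of parameters along which the loss does not
increase. The (Clarke) gradient flow is one, as the loss is locally Lipschitz and
semialgebraic \citep{davis20}.

\begin{cor}\label{cor:trap}
On the event of Theorem~\ref{thm:gap}, a descent path that enters $\G$ stays in $\G$
forever. So does any sequence of iterates that remains in $\U$ and takes steps shorter
than $2\sqrt\Delta$. If $\G$ is nonempty, the loss attains its minimum over $\G$, at a
local minimum of $\mathcal L_\lambda$.
\end{cor}
\begin{proof}
The first two claims follow from (3). The minimum is attained by (2). A point within
distance less than $2\sqrt\Delta$ of the minimizer and with a smaller loss would lie in
$\U$, hence in $\G$, a contradiction.
\end{proof}

The global minima of Proposition~\ref{prop:global} lie in $\U\setminus\G$. Note that
membership in $\G$ is certified by the value of the loss and the Jacobian on a single
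linear region, regardless of how the network was obtained.

\section{Rank Recovery at Local Minima}

In this section, we find depths at which the basin is nonempty, and we determine the
height of the barrier around it.

\subsection{Range of Depths}

A \emph{three-part network} for $f^*=h\circ g$ consists of a block that computes an
FPLF $g:\Omega\to[0,R]^k$, for a constant $R$, then at least $L/2$ identity layers of
width $k$, then a block that computes $h$ on $g(\Omega)$. This is the construction used
in \citet{jacot23a}. The first block may be empty.

\begin{defn}
An additive coupling \citep{dinh15} is a map $(v,w)\mapsto(v+\varphi(w),w)$ of $\R^k$,
where $(v,w)$ is a splitting of the coordinates and $\varphi$ is an FPLF. A
\emph{coupling flow} is a finite composition of additive couplings and invertible
affine maps which sends $\Omega$ into $\R_+^k$.
\end{defn}

\begin{thm}\label{thm:local}
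Assume that either
\begin{enumerate}
\item[(a)] $f^*$ is an FPLF with $\Rank_{BN}(f^*)=k$, and $\log n\leq L\leq c\log^2n$; or
\item[(b)] $f^*$ is a coupling flow, and $\log n\leq L\leq n^c$.
\end{enumerate}
For all hidden widths at least $C$, there is a three-part network $\W^*\in\G$ with
$E(\W^*)\leq\Delta/2$. With probability at least $1-1/N$, there is a local minimum in
$\G$. This local minimum, and every point of every descent path from $\W^*$, satisfies
part (1) of Theorem~\ref{thm:gap} and $\|f_\W-f^*\|_\infty\leq n^{-c}$.
\end{thm}
\begin{proof}
In Appendix~\ref{app:three} we build three-part networks with $E(\W^*)\leq C$ in case
(a) and $E(\W^*)\leq C\log^2L/L$ in case (b). In both cases $LE(\W^*)/\log^2n$ is as
small as we like when $c$ is small. Since $V_k(f_{\W^*})=V^*$, we get $\W^*\in\G$, and
Corollary~\ref{cor:trap} applies.

Let $\W\in\G$ with $E(\W)\leq E(\W^*)$. Then
$S(\W)\leq\sqrt{L(E(\W^*)+\eta)}\leq\log n/(10d_{in})$ for small $c$. Inequality
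(\ref{eq:interp}) of the Appendix, applied on $\Omega$, gives
$\|f_\W-f^*\|_\infty^{d_{in}+2}\leq Cn^{1/10}\Err(f_\W)\leq Cn^{-1/10}$.
\end{proof}

For $L\geq K\log n$, the same loss thus has local minima that converge uniformly to
$f^*$, while none of its global minima does.

\begin{rem}
Theorems~\ref{thm:gap} and~\ref{thm:local} use only that $n\leq\min\{N,1/\lambda\}$. The
condition $L\geq\log n$ can therefore be met by decreasing $n$. For large $L$, it is
enough that $N$ and $1/\lambda$ exceed $e^{C\sqrt L}$ in case (a), and $L^C$ in case (b).
\end{rem}

\subsection{Height of the Barrier}

The \emph{barrier} $B(\W^*)$ is the infimum of $\max_tE(\W(t))-E(\W^*)$ over all
continuous paths from $\W^*$ to a network of Jacobian rank less than $k$.

\begin{thm}\label{thm:barrier}
In the setting of Theorem~\ref{thm:local}, let the hidden widths be at least $n^C$. With
probability at least $1-2/N$,
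\[
\frac{\gamma^2}{32}\,\frac{\log^2n}{L}\ \leq\ B(\W^*)\ \leq\ C\,\frac{\log^2n}{L}.
\]
The upper bound is achieved by a path that ends at Bottleneck rank at most $1$, with a
smaller loss than $\W^*$ if $L\geq K\log n$.

For the network of case (a), the upper bound holds for all $\log n\leq L\leq n$. If
moreover $\lambda\leq1/N$ and $L\geq K\log^2N$, there is a descent path from $\W^*$ to
Bottleneck rank at most $1$.
\end{thm}
\begin{proof}
A network of Jacobian rank less than $k$ is not in $\G$. By Theorem~\ref{thm:gap}, a
path to it must leave $\U$, so $B(\W^*)\geq\Delta-E(\W^*)\geq\Delta/2$. This is the
lower bound.

The paths are built in Appendix~\ref{app:escape}. Inside the identity layers, we write a
quantized copy of $k-1$ coordinates into the remaining one, and then gradually replace
these coordinates by their copy. None of these operations expands $k$-dimensional
volumes, and each can be carried out at a cost $O(\log^2n/L)$.
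\end{proof}

The last statement shows that the range of depths in case (a) is optimal, up to the
constant, for the conclusion on descent paths from $\W^*$.

\subsection{Discussion}

We give an informal reason for the two scales $\log n$ and $\log^2n$. To drop a
dimension while fitting the data, a network must amplify some signal by a power of $n$.
An amplification by $M$ that is spread over $q$ layers costs
\[
q\big(M^{2/q}-1\big)\approx2\log M+\frac{2\log^2M}{q}.
\]
The first term is what a rank $1$ network pays. Comparing it with the saving $(k-1)L$
gives the depth $\log n$ at which the global minimum changes.

A network with $k\geq2$ coordinates can cancel the first term, by first shrinking one
coordinate while another carries the information. It cannot cancel the second term,
and it has to pay that term \emph{before} any saving appears, because the volume is
pinned at $V^*$ until the amplification is in place. This is the barrier.

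\section{Practical Implications}

In this section, we describe two ways into the basin.

\subsection{Training from Random Features}

Suppose that $f^*$ has full rank $k=\min\{d_{in},d_{out}\}$, and that
\[
f^*(x)=\mathbb E\big[u(w,b)\,\sigma(w^Tx+b)\big],\qquad\mathbb E\|u(w,b)\|^2<\infty,
\]
for $(w,b)$ uniform on the unit sphere. Every sufficiently smooth function has this form
on $\Omega$ \citep[Proposition 5]{bach17}.

The initial network has a layer of $m\geq L/\lambda$ neurons with parameters
$(w_j,b_j)/\sqrt m$, where the $(w_j,b_j)$ are i.i.d. uniform on the sphere. It is
followed by a read-out matrix $U=0$. The other $L-2$ layers are identities of width $k$.
If $k=d_{in}$ they come first. Otherwise they come last, and we give the read-out the
bias $M\mathbf 1$ and the output layer the bias $-M\mathbf 1$. As in linear probing
followed by fine-tuning \citep{kumar22}, we run the gradient flow of
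$\mathcal L_\lambda$ on $U$ alone until a time $T\geq\frac L\lambda\log\frac L\lambda$,
and then on all parameters forever.

\begin{thm}\label{thm:training}
Fix $\delta\in(0,1)$, put $Q=3\,\mathbb E\|u\|^2/\delta$, and fix $M\geq3\sqrt Q$. Let
$\log n\leq L\leq c\log^2n$, where the constants also depend on $\delta$ and $M$. With
probability at least $1-\delta-1/N$, we have $\W(t)\in\G$ for all $t\geq T$.
\end{thm}
\begin{proof}
Let $\phi(x)\in\R^m$ be the random features, so that $\|\phi(x)\|\leq\sqrt2$ on
$\Omega$, and let
\[
F(U)=\frac L\lambda\hat\Err(U\phi)+\|U\|_F^2 .
\]
The matrix $\bar U$ with columns $u(w_j,b_j)/\sqrt m$ satisfies
$\mathbb E\|\bar U\|_F^2=\mathbb E\|u\|^2$ and
$\mathbb E\,\hat\Err(\bar U\phi)\leq2\mathbb E\|u\|^2/m$. By Markov's inequality, with
probability at least $1-\delta$ the minimizer $U^*$ of $F$ has
$\|U^*\|_F^2\leq F(U^*)\leq Q$.

The gradient flow of the convex function $\frac\lambda LF$ does not increase the
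distance to $U^*$, so $\|U(t)\|_F\leq2\sqrt Q$ and $\|U(t)\phi(x)\|<M$. The identity
layers therefore act linearly, and this flow is our first phase. By strong convexity,
$F(U(T))\leq Q+e^{-4\lambda T/L}F(0)\leq Q+1$. Hence $E(\W(T))\leq C\leq\Delta$ and
$S(\W(T))\leq C\leq\gamma\log n$. We conclude by part (2) of Theorem~\ref{thm:gap} and
Corollary~\ref{cor:trap}.
\end{proof}

The second phase can be replaced by any descent path, including one that activates any
number of new neurons. For $L\geq K\log n$, training thus keeps the rank forever,
although the global minima of its objective do not have it.

\subsection{Removing Superfluous Dimensions}

Let $f^*=h\circ\psi\circ g$ for FPLFs $g:\Omega\to\R^r$ and $\psi:\R^r\to\R^k$, with
$r>k$. After translations, $g$ and $\psi\circ g$ are nonnegative on $\Omega$. Fix a
block for each of the three functions. Putting all the identity layers after $g$ gives a
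network $\W'$ with a bottleneck of the overestimated dimension $r$. Putting them after
$\psi$ gives a three-part network $\W^*$.

\begin{prop}\label{prop:over}
For hidden widths at least $C$, there is a continuous path from $\W'$ to $\W^*$, up to a
relabeling of neurons, along which $f_\W=f^*$ on $\Omega$ and $E$ never exceeds any of
its earlier values by more than $C$.
\end{prop}
\begin{proof}
We move the block of $\psi$ towards the input, one layer at a time. One move replaces
the window (identity of width $r$, then $\psi$) by the window ($\psi$, then identity of
width $k$). Both produce the same final pre-activations on $\Omega$. We grow the
interior layers of the new window on unused neurons, interpolate linearly between the
two final layers, and shrink the interior layers of the old window to zero. During a
move $\|\W\|^2$ stays within $C$ of its initial value, and at the end it has decreased
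by $r-k$.
\end{proof}

For $\log n\leq L=o(\log^2n)$ the landscape is thus asymmetric. The true rank can be
reached from $\W'$ across barriers of bounded height, while the barrier below it
diverges.

\section{Conclusion}

We have shown that rank recovery survives the failure of the global minima. The networks
of the true rank with a small excess form a basin in which every network generalizes.
This basin is protected, at any width, by a barrier of order $\log^2n/L$. Two questions
remain open: whether rank-recovering local minima exist at polynomial depth for all
targets whose two ranks agree, and whether gradient descent from a Gaussian
initialization enters the basin.

\appendix

\section{Generalization at Any Width}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
We approximate $f_\W$ by a network of width $m=\lceil N^{1/4}\rceil$, and then use
uniform convergence over such networks. Recall that $\gamma\leq1/100$.

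\textbf{Compression.} Let $\nu$ be the average of $p$ and the empirical measure, and let
$\|\cdot\|_\nu$ be the $L_2(\nu)$ norm. For a matrix $A\neq0$, draw column indices
$j_1,\dots,j_m$ independently with probabilities $\pi_j=\|Ae_j\|^2/\|A\|_F^2$, and put
$A'=\frac1m\sum_r\pi_{j_r}^{-1}Ae_{j_r}e_{j_r}^T$. For any vector $u$ we have
$\mathbb EA'u=Au$ and
\[
\mathbb E\|(A'-A)u\|^2\leq\frac1m\sum_{j:\pi_j>0}\frac{\|Ae_j\|^2u_j^2}{\pi_j}
\leq\frac{\|A\|_F^2\|u\|^2}{m}.
\]
For any $A$ and any function $u$, there is therefore a matrix $A'$ with at most $m$
nonzero columns such that $\|(A'-A)u\|_\nu\leq m^{-1/2}\|A\|_F\|u\|_\nu$.

Set $\beta_1=\tilde\alpha_1$. Given $\beta_\ell$, apply this to $A=W_{\ell+1}$ and
$u_\ell=\sigma(\beta_\ell)-\alpha_\ell(0)$, and set
\[
\beta_{\ell+1}=\tilde\alpha_{\ell+1}(0)+W'_{\ell+1}u_\ell .
\]
Each layer reads at most $m$ neurons of the previous one, so $\beta_L$ is computed by a
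network of depth $L$ and width $m$. Let $a_\ell=\max\{1,s_1(W_\ell)\}$,
$P_\ell=a_1\cdots a_\ell$ and $\varepsilon_\ell=\|\beta_\ell-\tilde\alpha_\ell\|_\nu$. As
$\Omega$ is in the unit ball, $\|u_\ell\|_\nu\leq P_\ell+\varepsilon_\ell$. From
\[
\beta_{\ell+1}-\tilde\alpha_{\ell+1}
=W_{\ell+1}\big(\sigma(\beta_\ell)-\sigma(\tilde\alpha_\ell)\big)
+(W'_{\ell+1}-W_{\ell+1})u_\ell
\]
we obtain
\[
P_{\ell+1}+\varepsilon_{\ell+1}\leq
a_{\ell+1}\big(1+m^{-1/2}\|W_{\ell+1}\|_F\big)(P_\ell+\varepsilon_\ell).
\]
We have $\varepsilon_1=0$, $P_L\leq N^\gamma$ and
$\sum_\ell\|W_\ell\|_F\leq\sqrt{k+1}\,L=o(\sqrt m)$. Hence
$\varepsilon_L^2\leq CN^{2\gamma}L^2/m\leq CN^{4\gamma-1/4}$.

The function $f_\W$ is $N^\gamma$-Lipschitz and within $1$ of $f^*$ at some datapoint, so
$\|f_\W\|_\infty\leq M:=CN^\gamma$. Let $\bar f$ be $\beta_L$ with each coordinate clipped
to $[-M,M]$. Then $\|\bar f-f_\W\|_\nu\leq\varepsilon_L$.

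\textbf{Uniform convergence.} Scalar ReLU networks with $L$ layers and $P$ parameters have
pseudo-dimension $O(PL\log P)$ \citep{bartlett19}, and clipping does not increase it. Here
$P\leq CLm^2$. For a class of pseudo-dimension $q$ and a target, both bounded by $M$, the
train and test errors differ uniformly by $O(M^2\sqrt{q\log N/N})$ with probability at
least $1-N^{-2}$ \citep[Chapters 17--19]{anthony99}. We apply this to each output
coordinate. With probability at least $1-1/N$, all clipped networks $\bar f$ of depth $L$
and width $m$ satisfy $\Err(\bar f)\leq\hat\Err(\bar f)+CN^{3\gamma-1/4}\log N$. This
event does not depend on $\W$. On it,
\[
\Err(f_\W)\leq2\Err(\bar f)+4\varepsilon_L^2
\leq4\hat\Err(f_\W)+12\varepsilon_L^2+CN^{3\gamma-1/4}\log N
\leq4\hat\Err(f_\W)+N^{-1/5}.\qedhere
\]
\end{proof}

\section{Persistence of Volume}

Let $e$ be a $C\Lambda$-Lipschitz function on a fixed $j$-dimensional convex body, and let
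$\bar e=\max\|e\|$. Then $\|e\|\geq\bar e/2$ within distance $c\bar e/\Lambda$ of a
maximizer, and so
\begin{equation}\label{eq:interp}
\int\|e\|^2\geq c\,\bar e^{\,2}\min\{1,\bar e/\Lambda\}^j .
\end{equation}
When $\Lambda\geq1$ and the integral is small, this gives
$\bar e^{\,j+2}\leq C\Lambda^j\int\|e\|^2$.

\begin{proof}[Proof of Proposition~\ref{prop:vol}]
Fix $\tau\in(0,\frac12)$. In this proof the constants may depend on $\tau$. Choose an
interior point $x_0$ of $\Omega$ where $f^*$ is differentiable and $A=Jf^*(x_0)$ has rank
$k$, with $\prod_{i\leq k}s_i(A)\geq(1-\tau)V^*$. Let $A^+$ be its pseudo-inverse. Let
$\mathcal B\subset(\ker A)^\perp$ and $\mathcal B'\subset\ker A$ be the closed balls of
radius $r$ around $0$. For a small $r$ and all $v\in\mathcal B$, $w\in\mathcal B'$, we
have $x_0+v+w\in\Omega$ and
\[
\big\|A^+\big(f^*(x_0+v+w)-f^*(x_0)\big)-v\big\|\leq\tau r .
\]
If $f^*$ is an FPLF, all of this holds with $\tau=0$.

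By Fubini's theorem, there is a $w\in\mathcal B'$ such that the slice $x_0+\mathcal B+w$
has two properties. The integral of $\|f-f^*\|^2$ over it is at most $C\Err(f)$. At almost
all of its points, $f$ is differentiable with $\prod_{i\leq k}s_i(Jf)\leq V_k(f)$. For
small $\delta$, (\ref{eq:interp}) with $j=k$ shows that $\|f-f^*\|\leq C\delta$ on the
slice. The map
\[
F:\mathcal B\to(\ker A)^\perp,\qquad F(v)=A^+\big(f(x_0+v+w)-f^*(x_0)\big),
\]
therefore satisfies $\|F(v)-v\|\leq(\tau+C\delta)r$.

Let $y\in(1-\tau-C\delta)\mathcal B$. The map $v\mapsto y+v-F(v)$ sends $\mathcal B$ to
itself, so it has a fixed point by Brouwer's theorem, and $y\in F(\mathcal B)$. Since $F$
is Lipschitz, the volume of $F(\mathcal B)$ is at most $\int_{\mathcal B}|\det JF|$. Hence
\[
(1-\tau-C\delta)^k\leq\operatorname{ess\,sup}|\det JF|\leq\frac{V_k(f)}{(1-\tau)V^*}.
\]
Letting $\delta\to0$ and then $\tau\to0$ proves the first claim. The case $\tau=0$ proves
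the second.
\end{proof}

\section{Global Minima}

We use two elementary constructions. The first follows from the homogeneity of $\sigma$.

\begin{lem}\label{lem:scale}
Let a network of depth $j$ compute $\varphi$, and let $0<\epsilon\leq1$. Multiply each
weight matrix by $\epsilon$ and the $i$-th bias by $\epsilon^i$. The new network computes
$\epsilon^j\varphi$, and its parameter norm is at most $\epsilon$ times the old one.
\end{lem}

The second is a standard encoder and decoder, see for example \citet{park21}.

\begin{lem}\label{lem:code}
Fix $R$, $j$ and a compact convex set $Y$. Let $z_1,\dots,z_N\in[0,R]^j$, let
$\epsilon,\theta\in(0,\frac12)$, and put $\bar\kappa=(\lceil R/\epsilon\rceil+3)^j$.
\begin{enumerate}
\item There are disjoint cubes of side at most $\epsilon$, called cells, which contain all
but at most $j\theta N$ of the points. There is a function $\kappa:\R^j\to[0,\bar\kappa]$
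that is constant on each cell, with distinct integer values on distinct cells.
\item Given a vector in $Y$ for each cell, there is a function $\rho:\R\to Y$ that equals
this vector on $[i,i+\frac12]$, where $i$ is the value of $\kappa$ on the cell.
\end{enumerate}
Both functions are networks of depth $2$, with width and parameter norm at most
$(\epsilon\theta)^{-C}$.
\end{lem}
\begin{proof}
Let $I=\lceil R/\epsilon\rceil+1$ and $\zeta\in[0,\epsilon]$. The staircase
\[
\chi(s)=\sum_{i=0}^{I}\Big[\sigma\Big(\frac{s+\zeta-i\epsilon}{\theta\epsilon}\Big)
-\sigma\Big(\frac{s+\zeta-i\epsilon}{\theta\epsilon}-1\Big)\Big]\in[0,I+1]
\]
equals $i+1$ when $s+\zeta\in[(i+\theta)\epsilon,(i+1)\epsilon]$, for $0\leq i\leq I$. The
cells are the products of these plateaus, and
$\kappa(z)=\sum_{a=1}^j(I+2)^{a-1}\chi(z^{(a)})$, where $z^{(a)}$ is the $a$-th coordinate.
For a uniform $\zeta$, a given $s\in[0,R]$ misses the plateaus with probability $\theta$.
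Some $\zeta$ therefore leaves out at most $j\theta N$ points. For $\rho$, interpolate
linearly between the intervals and extend by constants. It has $O(\bar\kappa)$ breakpoints
and bounded slopes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Apply Lemma~\ref{lem:code} to the inputs with $\epsilon=\theta=n^{-4}$. To each cell that
contains inputs, assign the label of one of them, and let $f=\rho\circ\kappa$. Then
$\hat\Err(f)\leq Cn^{-4}$. If $n=1/\lambda$, this gives $\frac L\lambda\hat\Err(f)\leq1$.
If $n=N$, every input lies in a cell. With probability at least $1-CN^{-2}$, no two inputs
are within $\epsilon$ of each other in every coordinate, and then $\hat\Err(f)=0$.

The pair $(f,-f)$ is computed by a network of depth $4$ and norm at most $n^C$, whose
second layer is a single neuron. By Lemma~\ref{lem:scale}, $2^{-q}(f,-f)$ is computed with
norm at most $1$ for an integer $q\leq C\log n$. Append $q$ layers equal to twice the
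identity, and a last layer that subtracts the two halves. This computes
$\sigma(f)-\sigma(-f)=f$. Insert identity layers after the single neuron to reach depth
$L$. The result has $\frac L\lambda\mathcal L_\lambda\leq L+C\log n$, and so does every
global minimum.

For large $K$ this is at most $\frac32L$, and Proposition~\ref{prop:defect} gives
$V_j(f_{\hat\W})\leq e^{-L/4}$ for $j\geq2$. Proposition~\ref{prop:vol} then rules out a
small value of $\|f_{\hat\W}-f^*\|_\infty$.
\end{proof}

\section{Three-Part Networks}\label{app:three}

We build the networks $\W^*$ of Theorem~\ref{thm:local}. They have bounded width and
represent $f^*$ exactly on $\Omega$, so that $E(\W^*)=\|\W^*\|^2-kL-2\log V^*$.

\textbf{Case (a).} Take a factorization $f^*=h\circ g$ with inner dimension $k$, translated
so that $g(\Omega)\subset[0,R]^k$. Fix blocks for $g$ and $h$ that do not depend on $L$,
and put identity layers between them. Then $E(\W^*)\leq C$. By rescaling $g$, we also
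arrange that the squared norm $a$ of the last layer of its block, bias included, differs
from $k$. This is used only for the last claim of Theorem~\ref{thm:barrier}.

\textbf{Case (b).} Here $V^*$ is the product of the absolute determinants of the affine
factors. Let $q=\lfloor c'L\rfloor$ for a small constant $c'$. We cut each factor into
steps.
\begin{itemize}
\item Write an affine factor as $z\mapsto OPz+b$, with $O$ orthogonal and $P$ positive
definite. It becomes $q$ steps with matrix $P^{1/q}$, the last of which also applies $O$
and adds $b$.
\item Consider a coupling whose function $\varphi$ is a network of depth $j\geq2$. It
becomes $q$ steps that multiply $v$ by $L^{-j/q}$, then the small coupling
$v\mapsto v+L^{-j}\varphi(w)$, then $q$ steps that multiply $v$ by $L^{j/q}$.
\end{itemize}
For inputs in $\Omega$, all intermediate values $z$ lie in a cube $[-R',R']^k$ that does
not depend on $L$.

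The network stores $z$ as the nonnegative vector $(z+R'\mathbf 1)/L$. An affine step is then
one layer, with the matrix of the step and a bias of norm $O(1/L)$. A small coupling takes
$j$ identity layers and a side branch, which reads the stored $w$ and adds
$L^{-j-1}\varphi(w)$ to the stored $v$. To build the branch, take a network for
$\varphi(\cdot-R'\mathbf 1)$, divide its biases by $L$, and apply Lemma~\ref{lem:scale}
with $\epsilon=1/L$. Its norm is $O(1/L)$.

We pass from the input to this encoding with $q$ layers of matrix $L^{-1/q}I_k$, the last
of which adds the shift. We return with $q$ layers of matrix $L^{1/q}I_k$, the first of
which removes the shift. The ReLUs do not interfere, because $\Omega$ and $f^*(\Omega)$ lie
in $\R_+^k$. For small $c'$ we have used at most $L/2$ layers. The remaining layers are
identities placed at the input.

The biases and branches contribute $O(1/L)$ to $\|\W^*\|^2$ in total. Each group of $q$
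layers has singular values $t_1^{1/q},\dots,t_k^{1/q}$ with $|\log t_i|\leq C\log L$, and
contributes
\[
q\sum_{i=1}^kt_i^{2/q}=kq+2\sum_{i=1}^k\log t_i+O\Big(\frac{\log^2L}{L}\Big).
\]
The number of groups is bounded. In the sum of all the $\log t_i$, the powers of $L$ cancel
and $\log V^*$ remains. Hence $E(\W^*)\leq C\log^2L/L$.

\section{Crossing the Barrier}\label{app:escape}

We complete the proof of Theorem~\ref{thm:barrier}. We use only that $\log n\leq L\leq n$
and that $\W^*$ is a three-part network whose last block is $n$-Lipschitz. The latter holds
in case (a) because the block is fixed, and in case (b) because
$S(\W^*)\leq\sqrt{LE(\W^*)}\leq\log n$. Let $q=\lfloor L/20\rfloor$.

\subsection{A Cheap Nonlinear Segment}

Consider $2q+2$ consecutive identity layers, a splitting $(v,w)$ of the $k$ coordinates, and
a network $\varphi(w)$ of depth $2$ with width and norm at most $n^C$. By
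Lemma~\ref{lem:scale}, there is an $M\in[1,n^C]$ such that $\varphi/M$ is computed with
squared norm at most $1/n$.

Multiply the weights of $v$ by $\mu^{-1/q}$ in the first $q$ layers and by $\mu^{1/q}$ in the
last $q$ layers, and let $\mu$ grow from $1$ to $M$. The function is unchanged. Since
$\log M\leq Cq$, the squared norm increases by at most
\[
kq\big(M^{2/q}+M^{-2/q}-2\big)\leq C\frac{\log^2M}{q}\leq C\Delta .
\]
Next grow the hidden layer of $\varphi/M$ from zero, on unused neurons of the first of the
two middle layers. We call the segment \emph{prepared}.

In the second middle layer we may now multiply the identity weights of $v$ by any
$\alpha\in[0,1]$, and add $\beta\varphi(w)/M$ to the pre-activations of $v$ for any
$\beta\in[-1,1]$. On $\R_+^k$, the segment then computes
\[
(v,w)\mapsto\big(\sigma(\alpha v+\beta\varphi(w)),\,w\big).
\]
The parameters depend continuously on $(\alpha,\beta)$, and the branch adds at most
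$1/n\leq C\Delta$ to the squared norm.

\subsection{The Path}

Write $g(x)=(t,u)\in[0,R]\times[0,R]^{k-1}$ and $g(x_i)=(t_i,u_i)$. Apply
Lemma~\ref{lem:code} to the $u_i$, with $Y=[0,R]^{k-1}$, $\epsilon=n^{-4}$ and
$\theta=n^{-8}\bar\kappa^{-2}$. To each cell that contains some of the $u_i$, assign one of
them.

Among the identity layers we reserve, in this order: $q$ spare layers, a first segment, a gap
of $q$ layers, a second segment and a third segment. This takes $8q+6\leq L/2$ layers. We
prepare the three segments so that they can perform the updates
\begin{align*}
t&\leftarrow t+2R\beta\,\kappa(u),\\
u&\leftarrow(1-\tau)u+\tau\rho\big(t/(2R)\big),\\
t&\leftarrow\sigma\big(t-2R\beta\,\kappa(u)\big),
\end{align*}
for $\beta,\tau\in[0,1]$. We first raise $\beta$ from $0$ to $1$ with $\tau=0$. The first and
third updates cancel, so the function stays equal to $f^*$. We then raise $\tau$ from $0$ to
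$1$. Along the whole path, the increases of $\|\W\|^2$ add up to at most $C\Delta$.

\textbf{Train error.} Let $\beta=1$. If $u_i$ lies in a cell, then after the first update
$t/(2R)\in[\kappa(u_i),\kappa(u_i)+\frac12]$. The second update thus moves $u_i$ towards the
point assigned to its cell. The cell is convex, so $\kappa(u)$ is unchanged and the third
update restores $t_i$. The input of the last block is off by at most $C\epsilon$. For the
other datapoints, a fraction at most $k\theta$, it is off by at most $C\bar\kappa$. Hence, for
all $\tau$,
\[
\hat\Err(f_\W)\leq Cn^2\big(\epsilon^2+\theta\bar\kappa^2\big)\leq Cn^{-6}.
\]
If $n=1/\lambda$, this gives $\frac L\lambda\hat\Err(f_\W)\leq Cn^{-4}\leq C\Delta$.

If $n=N$, the train error is zero along the path with probability at least $1-1/N$. Indeed
$k\theta N<1$, so every $u_i$ lies in a cell. On each pair of linear regions of $g$, the
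difference $u(x)-u(x')$ is either constant or has a nonconstant affine coordinate. As $p$ is
bounded, the probability that $0<\|u_i-u_j\|\leq\sqrt k\,\epsilon$ is at most $C\epsilon$.
With probability at least $1-CN^{-2}$, all the $u_i$ in any one cell are therefore equal, and
the second update does not move them.

In both cases $E\leq E(\W^*)+C\Delta$ along the path.

\textbf{Endpoint.} At $\tau=1$, the output depends on the input only through the value of $t$
after the first segment. The Bottleneck rank is thus at most $1$, which proves
$B(\W^*)\leq C\Delta$. The weights of $u$ in the gap no longer affect the output. Shrinking
them to zero lowers $E$ by $(k-1)q$, which exceeds $C\Delta$ when $L\geq K\log n$.

\subsection{A Descent Path at Larger Depths}

Finally, consider case (a) with $\lambda\leq1/N$, so that $n=N$ and the train error vanishes
along the path. Multiply the last layer of the block of $g$, bias included, by $e^{s}$, and
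each of the $q$ spare layers by $e^{-s/q}$. This changes neither the later activations nor the
parameters used by the path. It changes the squared norm by
\[
\Phi(s)=a\big(e^{2s}-1\big)+kq\big(e^{-2s/q}-1\big).
\]
We have $\Phi(0)=0$ and $\Phi'(0)=2(a-k)\neq0$, and $\Phi''$ is bounded near $0$ uniformly in
$q$. On one side of $0$, $\Phi$ therefore decreases strictly from $0$ to $-c$.

Let $b(r)$ be the total increase (the positive variation) of $\|\W\|^2$ along the previous path
up to time $r$. It is continuous, nondecreasing and at most $C\Delta$, which is less than $c$
when $L\geq K\log^2N$. Choose $s(r)$ continuously with $\Phi(s(r))=-b(r)$, and run the two
deformations together. The squared norm never increases and the train error stays zero, so this
is a descent path to Bottleneck rank at most $1$. \qed

\end{document}
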